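# A DIRECT PROOF THAT COARSEST MARKOV STATE ABSTRACTIONS EXIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state abstraction is Markov when the abstract past says nothing about the ground state beyond what the current abstract state already says. It was recently shown that an abstraction preserving the inverse model has a unique coarsest Markov refinement. That proof passes through inverse models and density ratios, and depends on two earlier theorems relating them to the Markov property. We give a short proof from the definition, using only Bayes' rule and the additivity of probability. The inverse model never appears, so the conclusion holds for every starting abstraction. We also show that the support assumption of the original proof can be weakened, but not removed.

## 1 INTRODUCTION

A state abstraction lets a reinforcement learning agent treat many observations as one (Li et al., 2006). If it merges too many, the agent needs memory to recover what was lost. Markov state abstractions (Allen et al., 2021) are those for which memory reveals nothing more about the ground state, and it is natural to ask how coarse they can be.

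Anonymous (2027) gave an answer in the main theorem of *Learning Coarser Markov State Abstractions*: among the Markov refinements of an abstraction that preserves the inverse model, one is coarser than all the others. Their proof, the only one we know of, has four ingredients:

1. a computation showing that refinements inherit the inverse model condition;
2. the theorem of Allen et al. (2021) that this condition and a density ratio condition together imply the Markov property;
3. the converse theorem that, given the inverse model condition, the Markov property implies the density ratio condition;
4. a lemma showing that the density ratio condition passes from two abstractions to their finest common coarsening, or *join*.

The first three serve only to translate the Markov property into a one-step condition and back. We show that the translation is unnecessary, because the reasoning behind the fourth applies to whole histories at no extra cost. The resulting proof needs no earlier theorem and no induction on the length of the history, and it removes the inverse model hypothesis from the statement.

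## 2 BACKGROUND

Fix a Markov decision process (MDP) with finite state space $S$, finite action space $A$, and an initial state distribution. Rewards play no role. A possibly non-stationary policy $\pi=(\pi_t)_{t\ge0}$ induces a law $P^\pi$ on trajectories $S_0,A_0,S_1,A_1,\dots$, and we write $p_t^\pi(s):=P^\pi(S_t=s)$.

**State abstractions.** An abstraction is a map $\phi$ defined on $S$. Its *blocks* are the nonempty sets $\phi^{-1}(z)$, and we identify abstractions that have the same blocks. A function on $S$ is *$\phi$-invariant* if it is constant on each block of $\phi$. We write $\phi\succeq\psi$, and say that $\phi$ *refines* $\psi$, if $\psi$ is $\phi$-invariant. The class $\Pi_\phi$ consists of the policies for which every map $s\mapsto\pi_t(\cdot\mid s)$ is $\phi$-invariant.

**Markov state abstractions.** A *$\phi$-history at time $t$* is an event

$$h=\{\phi(S_{t-i})=z_{t-i}\text{ and }A_{t-i}=a_{t-i}\text{ for }i=1,\dots,k\},\qquad 1\le k\le t.$$

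Following Allen et al. (2021), $\phi$ is *Markov over $\Pi_\phi$* if, for all $\pi\in\Pi_\phi$, all $t$, all $\phi$-histories $h$ at time $t$, and all $s$ and $z$,

$$P^\pi\big(S_t=s\mid\phi(S_t)=z,\ h\big)=P^\pi\big(S_t=s\mid\phi(S_t)=z\big) \tag{1}$$

whenever the left side is defined. The two sides are the beliefs denoted $B^{\pi(k)}_{\phi,t}$ and $B^\pi_{\phi,t}$ in Equation 1 of Anonymous (2027).

**Support.** We keep the standing assumption of Anonymous (2027, Appendix A), under which states that never occur may first be deleted from $S$.

**Assumption 1** (Full support). *$p_t^\pi(s)>0$ for all states $s$, times $t$, and policies $\pi$.*

## 3 COARSEST MARKOV REFINEMENTS

Suppose an observation consists of a position, a lighting condition, and a background, and that forgetting either the lighting or the background gives a Markov abstraction. Take a record of past positions and actions, and ask how likely it is given the current observation. By Bayes' rule, the first Markov property says that the answer does not depend on the current lighting. The second says that it does not depend on the current background. The answer therefore depends on the position alone, so forgetting both factors is also Markov. The same reasoning combines any family of Markov abstractions.

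**Theorem 1** (Coarsest Markov Refinement). *Under Assumption 1, let $\psi$ be any state abstraction, and let*

$$\mathcal H(\psi):=\{\phi\succeq\psi:\phi\text{ is Markov over }\Pi_\phi\}.$$

*There is a unique $\phi^*\in\mathcal H(\psi)$ such that $\phi\succeq\phi^*$ for all $\phi\in\mathcal H(\psi)$.*

**Corollary 1.** *If $X$ is a random state whose distribution has full support, then $\phi^*$ is the only minimizer of the mutual information $I(X;\phi(X))$ over $\phi\in\mathcal H(\psi)$.*

Appendix A contains both proofs. Theorem 1 and Corollary 1 of Anonymous (2027) are the special case in which $\psi$ is an abstraction $\phi_{\mathrm{inv}}$ satisfying the inverse model condition. Here $\psi$ may encode any distinctions one wishes to keep, such as those made by a reward function.

## 4 THE ROLE OF FULL SUPPORT

The two results of this section are not needed for Theorem 1. They concern Assumption 1, which is restrictive because a deterministic policy will often avoid some states.

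**Proposition 1.** *Theorem 1 remains true if Assumption 1 is required only for the uniform policy and for $t\ge1$.*

One might hope to drop the assumption altogether, since Equation 1 is imposed only on events of positive probability. This fails when the support changes with time.

**Proposition 2.** *There is a four-state MDP with a uniform initial distribution, and an abstraction $\psi$ satisfying the inverse model condition, such that $\mathcal H(\psi)$ has no coarsest element.*

Both are proved in Appendix B. Anonymous (2027) allow $S$ to be restricted to the support when positivity fails. Proposition 2 shows that this must mean one fixed set of states, and not a separate set for each timestep.

## 5 RELATED WORK

**Markov state abstractions.** The definition is due to Allen et al. (2021). For uncontrolled processes, Rogers & Pitman (1981) used a similar property of beliefs to show that a function of a Markov process is Markov. The closest work to ours is Anonymous (2027), from which we take the statement, the use of joins, and the entropy argument for Corollary 1. Their Lemma 2 reverses a conditional probability, sums over blocks, and follows a chain of merged states, all for the one-step events $\{\phi(S_{t-1})=z\}$. Our contribution is to apply these steps to the histories in Equation 1, which makes the rest of their proof and its hypothesis on $\psi$ unnecessary.

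**Conditional independence and sufficiency.** Passing to connected components is a standard way to combine conditional independence statements. It underlies the common information of Gács & Körner (1973), the double Markov property (Csiszár & Körner, 2011, Problem 16.25), and support conditions for the intersection property (Wilson, 1994). Boege (2025) surveys these results. Our Lemma 1 is the familiar equivalence between the posterior and likelihood descriptions of a sufficient statistic, and $\phi^*$ resembles a minimal sufficient statistic (Lehmann & Scheffé, 1950). In our setting the histories and the policies also vary with the abstraction. This causes no difficulty, since coarsening leaves fewer events and fewer policies to check.

**Bisimulation and lumpability.** Coarsest partitions are classical for bisimulation (Givan et al., 2003), and Zhang et al. (2026) construct one for a structured class of partially observable processes. Those conditions constrain where a state can lead. Equation 1 constrains where it came from, which places it nearer to exact lumpability (Buchholz, 1994) and backward bisimulation (Sproston & Donatelli, 2006).

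## 6 CONCLUSION

Under full support, an abstraction is Markov exactly when the likelihood of each abstract history is constant on its blocks. Likelihoods add when histories are merged, so a join of Markov abstractions is Markov. Every abstraction therefore has a coarsest Markov refinement. Inverse models and density ratios are useful for learning such a refinement, but its existence depends on neither.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## A PROOFS

**Lemma 1** (Bayes' rule). *Fix $\pi$ and $t$ with $p_t^\pi>0$ on $S$, and a $\phi$-history $h$ at time $t$. Equation 1 holds for all $s$ and $z$ if and only if the likelihood $\ell_h(s):=P^\pi(h\mid S_t=s)$ is $\phi$-invariant.*

*Proof.* Both sides of Equation 1 vanish unless $z=\phi(s)$. For $z=\phi(s)$, clearing denominators turns it into

$$P^\pi(S_t=s,\ h)\,P^\pi(\phi(S_t)=z)=P^\pi(S_t=s)\,P^\pi(\phi(S_t)=z,\ h), \tag{2}$$

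which reads $0=0$ when the left side of Equation 1 is undefined. Equation 2 says that $\ell_h(s)$ equals $P^\pi(h\mid\phi(S_t)=z)$, the $p_t^\pi$-weighted average of $\ell_h$ over the block of $s$. A function equals its block averages exactly when it is constant on blocks. □

**Proof of Theorem 1.** Connect two states by an edge if some member of $\mathcal H(\psi)$ puts them in the same block, and let $\phi^*(s)$ be the connected component of $s$. A function $f$ on $S$ is constant on components exactly when it agrees across every edge, so

$$f\text{ is }\phi^*\text{-invariant}\iff f\text{ is }\phi\text{-invariant for every }\phi\in\mathcal H(\psi). \tag{3}$$

Taking $f=\psi$ gives $\phi^*\succeq\psi$. Taking $f=\phi^*$ gives $\phi\succeq\phi^*$ for every $\phi\in\mathcal H(\psi)$.

To see that $\phi^*$ is Markov, fix $\pi\in\Pi_{\phi^*}$ and a $\phi^*$-history $h$ at time $t$. Let $\phi\in\mathcal H(\psi)$. Each block of $\phi^*$ is a disjoint union of blocks of $\phi$, so $\pi\in\Pi_\phi$ and $h$ is a disjoint union of $\phi$-histories $h_j$ at time $t$. Hence

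$$\ell_h=\sum_j\ell_{h_j}.$$

Since $\phi$ is Markov, each summand is $\phi$-invariant by Lemma 1, and so is $\ell_h$. This holds for every $\phi\in\mathcal H(\psi)$, so $\ell_h$ is $\phi^*$-invariant by Equation 3. By Lemma 1 again, $\phi^*$ is Markov over $\Pi_{\phi^*}$, and thus $\phi^*\in\mathcal H(\psi)$.

Any other coarsest element both refines and is refined by $\phi^*$, so it has the same blocks. □

The argument applies unchanged when $S$ and $A$ are countable.

**Proof of Corollary 1.** Let $\phi\in\mathcal H(\psi)$. We have $I(X;\phi(X))=H(\phi(X))$, and $\phi^*(X)$ is a function of $\phi(X)$. Therefore

$$I(X;\phi(X))-I(X;\phi^*(X))=H\big(\phi(X)\mid\phi^*(X)\big)\ge0.$$

As $X$ has full support, equality holds only if $\phi$ splits no block of $\phi^*$, that is, only if $\phi=\phi^*$. □

## B EVENTS OF PROBABILITY ZERO

Let $\pi^u$ be the uniform policy. For a policy $\pi$ and $0<\varepsilon<1$, put $\pi_t^\varepsilon:=(1-\varepsilon)\pi_t+\varepsilon\pi_t^u$. If $\pi\in\Pi_\phi$, then $\pi^\varepsilon\in\Pi_\phi$.

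**Proof of Proposition 1.** The proof of Theorem 1 uses positivity only for the policy in $\Pi_{\phi^*}$ and the time $t\ge1$ being checked. For any $\pi\in\Pi_{\phi^*}$ we have $p_t^{\pi^\varepsilon}\ge\varepsilon^t\,p_t^{\pi^u}>0$, so that proof gives Equation 2 for $\phi^*$ under $\pi^\varepsilon$. Both sides are polynomials in $\varepsilon$, and letting $\varepsilon\to0$ gives Equation 2 under $\pi$. This implies Equation 1 wherever its left side is defined. □

**Proof of Proposition 2.** Take states $x,y_1,y_2,w$, a uniform initial distribution, and a single action with deterministic transitions

$$x\to y_1,\qquad y_1\to x,\qquad y_2\to y_2,\qquad w\to y_2.$$

Let $\psi$ have blocks $\{x\}$ and $Y=\{y_1,y_2,w\}$. The inverse model condition asks that $A_t$ have the same law given $(S_t,S_{t+1})$ as given $(\psi(S_t),\psi(S_{t+1}))$. It holds because there is only one action. Consider the refinements

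$$\phi_1:\ \{x\},\{y_1,w\},\{y_2\},\qquad\qquad\phi_2:\ \{x\},\{y_2,w\},\{y_1\}.$$

The state $w$ never occurs at a time $t\ge1$. At those times $\phi_i(S_t)$ determines $S_t$, so both refinements are Markov. A coarsest element of $\mathcal H(\psi)$ would have to merge $w$ with both $y_1$ and $y_2$, and so would equal $\psi$. But $\psi$ is not Markov, since $\{S_0=x\}$ is a $\psi$-history and

$$P(S_1=y_1\mid S_1\in Y,\ S_0=x)=1\ne\tfrac13=P(S_1=y_1\mid S_1\in Y).\qquad\square$$

**Actions that the policy never takes.** Allen et al. (2021) compute the left side of Equation 1 by a Bayes filter, which can also be run on a history containing an action of probability zero under $\pi$. Requiring Equation 1 for these histories too, whenever both beliefs are defined, gives the same class of Markov abstractions. Indeed, if the filter's denominators are positive, then the history and its final abstract state have positive joint probability under $\pi^\varepsilon$. A Markov abstraction thus satisfies Equation 1 for that history under $\pi^\varepsilon$, and both beliefs are continuous at $\varepsilon=0$.
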